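# Robust censored regression with measurement-error outliers: the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many outliers can be tolerated when the slopes of a linear model are estimated under random right censoring. The outliers are measurement errors, that is, shifts of the response that have an unknown distribution and are independent of the covariates and the error term. The error term need only be uncorrelated with the covariates, which are bounded. The uncontaminated response $\tilde T$ is continuous and unbounded above, with $\mathbb E\exp(|\tilde T|^\kappa)<\infty$. The censoring time is independent and continuous, with tail $\exp\{-(\theta+o(1))t^\kappa\}$ for some $\theta<1$. We compute a critical exponent $x^*(\kappa,\theta)<1/2$. Let the proportion of outliers be at most $n^{-x}$. If $x>x^*$, a linear program tuned with $x$ and the tail bound gives slopes that are asymptotically equivalent to those of Stute's estimator on the uncontaminated sample. If $x<x^*$, every estimator fails to be root-$n$ consistent at some fixed law. The critical number of outliers, $n^{1-x^*}$, thus always exceeds $\sqrt n$. It equals $n^{1-\theta/2}$ for exponential tails and has three regimes for Gaussian tails. We also find the optimal polynomial rate of convergence for $0<x<x^*$.

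## 1. Introduction

We consider the censored linear model with outliers of Beyhum and Van Keilegom [3]. The data are $n$ independent copies of $(Z_i,Y_i,\delta_i)$, where $Z_i\in\mathbb R^d$ with $d$ fixed, $Y_i=\min(T_i,C_i)$, $\delta_i=1_{\{T_i\le C_i\}}$ and
$$T_i=\beta_0+Z_i^\top\gamma+\alpha_i+\xi_i,\qquad \mathbb E[\xi_i]=0,\quad \mathbb E[Z_i\xi_i]=0.\tag{1}$$
The outliers are the observations with $\alpha_i\neq0$, and $\pi_\alpha=\mathbb P(\alpha_i\ne0)$. Our target is the vector of slopes $\gamma$.

In [3], the estimator of Stute [12] is penalized by the $\ell_1$-norm. For bounded covariates, the asymptotic normality theorem of that paper allows slightly fewer than $n^{\pi_{uc}-1/2}$ outliers, where $\pi_{uc}$ is the probability of being uncensored. Its authors conclude that heavier censoring leaves room for fewer outliers. They also suggest reading the $\alpha_i$ as measurement errors.

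If the shifts may depend arbitrarily on $(Z_i,\xi_i)$, a classical two-point argument rules out uniformly root-$n$ estimation beyond order $\sqrt n$ outliers, even without censoring (see [4]). That argument is not available for measurement errors in the usual sense, which are independent of $(Z_i,\xi_i)$. We ask how far the conclusion of [3] can be pushed for such outliers.

We give the exact exponent for bounded covariates and Weibull-type tails (Assumptions 2.1–2.3). The slopes can keep Stute's limit law with $n^{1-x}$ outliers when $x>x^*$, where $x^*<1/2$ is given by (6). When $x<x^*$, no estimator is root-$n$ consistent at every law of the model. This lower bound holds in the asymptotic framework of [3], where only the law of the outliers changes with $n$. The exponent $x^*$ vanishes if and only if $\theta=0$. Hence, for these outliers, censoring reduces the number that any method can tolerate. The size of the reduction depends on the shape of the tails, and is not a function of $\pi_{uc}$ alone.

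**Related literature.** The closest works are [3] and its uncensored predecessor [2]. They allow general shifts and also estimate the intercept, but they stay below $\sqrt n$ outliers. The robust censored estimators of [9, 11] rely on errors that are independent of the covariates. Outliers that are independent of the design are often called oblivious. Without censoring, Huber's estimator tolerates a fixed proportion of them when the noise is symmetric or independent of the design [6, 14]. Covariate-dependent contamination of the response with Gaussian noise is treated in [5]. These results do not apply to (1), where the errors may be skewed and heteroscedastic, so that a robust loss changes the estimand.

Our estimator adapts the cross-relation of blind channel identification [15] to censored distributions. The weights come from Efron's redistribution to the right [7], and their martingale analysis follows ideas of [8, 10]. Turning a sequence of two-point bounds into a bound at one fixed law by random signs is a known device (see [1]). To our knowledge, the critical exponent, the estimator and the least favorable construction are new.

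**Outline.** Section 2 contains the estimator, the assumptions, the convergence results and the lower bound. Section 3 discusses computation. The proofs are in the Appendix.

**Notation.** We write $[y]$ for the point mass at $y$. For a finite signed measure $\mu$, $|\mu|$ is its variation and $\bar\mu(y)=\mu((y,\infty))$ is its tail function. For a function $\varphi$, we set $(\mu*\varphi)(t)=\int\varphi(t-s)\mu(ds)$ and $\|\varphi\|_1=\int_{\mathbb R}|\varphi|$. The letter $c$ denotes constants that do not depend on $n$.

## 2. Estimation results

### 2.1. Probabilistic framework

Let $\tilde T_i=T_i-\alpha_i$, so that $\gamma=\operatorname{Var}(Z_1)^{-1}\operatorname{Cov}(Z_1,\tilde T_1)$. For each $n$, the vectors $(Z_i,\tilde T_i,\alpha_i,C_i)$ are i.i.d. The law $P$ of $(Z_i,\tilde T_i)$ and the law $G$ of $C_i$ are fixed, while the law of $\alpha_i$ may change with $n$. We drop the index $i$ for a generic observation.

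The uncontaminated sample consists of $Z_i$, $\tilde Y_i=\min(\tilde T_i,C_i)$ and $\tilde\delta_i=1_{\{\tilde T_i\le C_i\}}$. Let $\tilde w_i$ be its Kaplan–Meier weights. Our benchmark is the infeasible Stute estimator $\tilde\gamma$, the vector of slopes in the least squares regression of $\tilde Y_i$ on $(1,Z_i)$ with weights $\tilde w_i$.

### 2.2. Main estimator

Fix a coordinate $k$, and let
$$S(y)=\mathbb P(\tilde T>y),\qquad H(y)=\operatorname{Cov}(Z_k,1_{\{\tilde T>y\}}),$$
so that $\operatorname{Cov}(Z_k,\tilde T)=\int H$. Independent shifts with law $Q$ replace these functions by $Q*S$ and $Q*H$. Let $A$ and $B$ be the measures with tail functions $S$ and $H$. Then
$$A*(Q*H)=B*(Q*S),$$
whatever $Q$ is. We look for a light-tailed pair $(A,B)$ that satisfies an empirical version of this identity on a window where censoring is not too severe.

The tuning parameters are $\kappa>0$, $x\in(0,1/2)$ and a target exponent $\rho\in(x,1/2]$. Put
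$$l=\max\{s_1+s_2:\ s_1,s_2\ge0,\ s_1^\kappa+\max(x,s_2^\kappa)\le\rho\},\tag{2}$$
$$b=(\log n)^{1/\kappa},\qquad M=2^{1/\kappa}b,\qquad L=\big(1+(\log n)^{-1/2}\big)\,l\,b .$$

We use Kaplan–Meier weights stopped at a horizon $t$. Each observation starts with weight $1/n$. In increasing order, each censored observation with $Y_j\le t$ shares its current weight equally among the larger observations. The largest observation keeps its weight. The resulting weights $w_i(t)$ sum to one. Let $\hat Z$ and $\hat\Omega$ be the mean and the covariance matrix of the $Z_i$ under the weights $w_i(L)$, and let
$$\hat S(y)=\sum_{i}w_i(y\vee L)1_{\{Y_i>y\}},\qquad \hat H(y)=\sum_iw_i(y\vee L)(Z_{ik}-\hat Z_k)1_{\{Y_i>y\}}.$$

A pair $(A,B)$ of measures on the grid $\mathcal G=n^{-1}\mathbb Z\cap[-M,M]$ is called *feasible* if $A$ is a probability measure, $B(\mathcal G)=0$, $|B|\le2A$, and
$$\int e^{|s|^\kappa}A(ds)\le\log n,\qquad \int_{-M}^L\big(|\bar A-\hat S|+|\bar B-\hat H|\big)\le n^{-x}b\log n.\tag{3}$$
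We compute
$$(\hat A,\hat B)\in\operatorname*{arg\,min}_{(A,B)\text{ feasible}}\ \int_{-2M}^L|A*\hat H-B*\hat S|,\qquad \hat c_k=\int s\,\hat B(ds).\tag{4}$$
The estimator is $\hat\gamma=\hat\Omega^{-1}(\hat c_1,\dots,\hat c_d)^\top$. We set it to zero if $\hat\Omega$ is singular or if one of the programs is infeasible. It does not use $G$ or $Q$.

### 2.3. Assumptions

**Assumption 2.1.** The law $P$ belongs to the class $\mathcal P_\kappa$ defined by the following conditions:

(i) $Z\in[-1,1]^d$ and $\operatorname{Var}(Z)$ is positive definite;

(ii) $\tilde T$ has a continuous distribution and is unbounded above;

(iii) $\mathbb E\exp(|\tilde T|^\kappa)<\infty$.

Condition (iii) fixes the unit of time. If it holds only for $\tilde T/\sigma$, all times should first be divided by $\sigma$.

**Assumption 2.2.** The censoring time $C$ is independent of $(Z,\tilde T,\alpha)$. Its tail function $\bar G$ is continuous and positive, and $-\log\bar G(t)/t^\kappa\to\theta\in[0,1)$ as $t\to\infty$.

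These two assumptions imply the conditions of [13], as we check in Appendix A.1. Hence $\sqrt n(\tilde\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\Sigma_\gamma)$, where $\Sigma_\gamma$ is the block of the slopes in the asymptotic variance of [3, Theorem 2.2].

**Assumption 2.3.** The following holds:

(i) $\pi_\alpha\le n^{-x}$ for all large $n$;

(ii) there is a variable $\alpha'$, independent of $(Z,\tilde T)$, such that $\mathbb P(\alpha\ne\alpha')=O(n^{-1/2-\eta})$ for some $\eta>0$.

Pure measurement errors correspond to $\alpha'=\alpha$, and their size is unrestricted. Condition (ii) allows $O(n^{1/2-\eta})$ further shifts that depend arbitrarily on $(Z,\tilde T)$. In particular, outliers that satisfy the normality condition (B) of [3] satisfy Assumption 2.3 with $\alpha'=0$.

The results involve two exponents. With $s_1,s_2,s_3$ ranging over $[0,\infty)$, define
$$r(x)=\min_{s_1,s_2,s_3}\max\Big\{s_1^\kappa+\max(x,s_2^\kappa),\ \ s_3^\kappa+\max\Big(x,\frac{1+x-\theta(s_1+s_2+s_3)^\kappa}{2}\Big)\Big\},\tag{5}$$
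$$x^*=\max_{s_1^\kappa+s_2^\kappa\le1/2,\ s_3\ge 0}\ \min\Big\{\tfrac12-s_1^\kappa,\ \ \tfrac12-s_3^\kappa,\ \ \theta(s_1+s_2+s_3)^\kappa-2s_3^\kappa\Big\}.\tag{6}$$

**Lemma 2.1.** *Let $\theta\in[0,1)$ and $x\in(0,1/2)$.*

*(i) We have $\theta/2\le x^*<1/2$ and $r(x)>x$. Moreover, $r(x)>1/2$ if $x>x^*$, and $r(x)<1/2$ if $x<x^*$.*

*(ii) If $\kappa\le1$, then $x^*=\theta/2$ and $r(x)=(1+x)/(2+\theta)$.*

*(iii) If $\kappa=2$ and $\vartheta=2\theta/(2-\theta)$, then*
$$x^*=\vartheta\quad\text{for }\theta\le\tfrac29,\qquad x^*=\frac{\vartheta}{2\{\vartheta+(1-\sqrt\vartheta)^2\}}\quad\text{for }\tfrac29\le\theta\le1-\tfrac1{\sqrt3}.$$
*For larger $\theta$, $x^*$ is the unique root in $(1/4,1/2)$ of $\theta\big(\sqrt x+2\sqrt{1/2-x}\big)^2=1-x$.*

**Example 1.** Suppose that the errors and the censoring times are logistic or Laplace, and that the censoring times have the larger scale. Then $\kappa=1$ and, after a change of unit, $\theta$ can be taken arbitrarily close to the ratio of the two scales. If both are Gaussian, then $\kappa=2$ and the same holds for the ratio of the variances.

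**Example 2.** Suppose that $-\log S(t)\sim t^\kappa$ and $\bar G=S^\theta$, which is the Koziol–Green model. Then $\pi_{uc}=1/(1+\theta)$. For such a $G$, the table gives the exponent of the admissible number of outliers. Its first two rows use the values of $\pi_{uc}$ from the examples of [3].

| $\pi_{uc}$ | $\theta$ | [3], general shifts | $1-x^*$ for $\kappa\le1$ | $1-x^*$ for $\kappa=2$ |
|---|---|---|---|---|
| 7/8 | 1/7 | 3/8 | 13/14 | 11/13 |
| 3/4 | 1/3 | 1/4 | 5/6 | 0.626… |
| 2/3 | 1/2 | 1/6 | 3/4 | 9/17 |

### 2.4. Convergence results

Our first result compares $\hat\gamma$ with the infeasible estimator.

**Theorem 2.1.** *Let Assumptions 2.1, 2.2 and 2.3 hold with $x\in(0,1/2)$. Let the estimator be tuned with $\kappa$, $x$ and some $\rho\in(x,1/2]$ such that $\rho<r(x)$. Then*
$$\hat\gamma-\tilde\gamma=o_P(n^{-\rho}),\qquad\text{and hence}\qquad\hat\gamma-\gamma=O_P(n^{-\rho}).$$

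By Lemma 2.1, the choice $\rho=1/2$ is allowed when $x>x^*$.

**Theorem 2.2.** *Let Assumptions 2.1, 2.2 and 2.3 hold with $x\in(x^*,1/2)$, and take $\rho=1/2$. Then $\sqrt n(\hat\gamma-\tilde\gamma)=o_P(1)$ and*
$$\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\Sigma_\gamma).$$

The first $\lfloor n^{x/2}\rfloor$ observations contain no outlier with probability tending to one. Any estimator of $\Sigma_\gamma$ that is consistent without outliers therefore remains consistent on this subsample, and can be combined with Theorem 2.2 for inference.

The intercept is left out for a reason. Independent shifts of size one cannot be distinguished from a change in the law of $\xi$ that moves $\beta_0$ by $\pi_\alpha$.

### 2.5. Lower bound

The next theorem shows that neither exponent can be improved.

**Theorem 2.3.** *Let $G$ satisfy Assumption 2.2, and let $x\in(0,1/2)$, $\rho>r(x)$ and $v\in\mathbb R^d\setminus\{0\}$. Take any $P^0\in\mathcal P_\kappa$, any $\varepsilon>0$ and any sequence of estimators $\hat\phi_n$, which may depend on $G$. Then there exist*

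- *a fixed law $P\in\mathcal P_\kappa$, with the same law of $Z$ as $P^0$ and within total variation distance $\varepsilon$ of $P^0$, and*
- *for each $n$, shifts $\alpha$ that are independent of $(Z,\tilde T,C)$ and satisfy $\pi_\alpha\le n^{-x}$,*

*such that*
$$\limsup_{n\to\infty}\ \mathbb P\big(|\hat\phi_n-v^\top\gamma(P)|\ge n^{-\rho}\big)\ge\tfrac12 .$$
*In particular, if $x<x^*$, no estimator of $v^\top\gamma$ is root-$n$ consistent under all processes that satisfy Assumptions 2.1–2.3 with this $G$.*

By Theorems 2.1 and 2.3, the optimal rate exponent is $\min\{r(x),1/2\}$. For $\kappa\le1$ it equals $\min\{(1+x)/(2+\theta),1/2\}$. The boundary case $x=x^*$ is not decided by these results.

The construction explains the three variables in (5). A piece of the right tail of $\tilde T$, located at $s_1b$, is carried further by a shift $s_2b$. This shift is rare enough to pass either as an outlier or as part of the error. The two readings give different slopes, and they leave different traces at $(s_1+s_2)b$. The difference is cancelled by changing the mass of outliers at $(s_1+s_2+s_3)b$, some of which the left tail of $\tilde T$ pulls back by $s_3b$. All remaining differences then lie beyond $(s_1+s_2+s_3)b$, where censoring and other outliers hide them.

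## 3. Computation

The functions $\hat S$ and $\hat H$ are step functions that jump only at the $Y_i$. The integrals in (3) and (4) are therefore finite sums of absolute values of affine functions of the masses of $A$ and $B$. With one slack variable per term, (4) becomes a linear program with $O(n^2b)$ variables and constraints. Convex programming thus suffices to reach the critical exponent. The tuning requires $\kappa$, the unit of time in Assumption 2.1(iii), and $x$. We do not study data-driven tuning or finite-sample performance.

## Appendix A: Technical conditions and the critical exponent

### A.1. Conditions from [13]

Fix $\theta'\in(\theta,1)$. By Assumption 2.2,
$$1/\bar G(t)\le c\exp(\theta'|t|^\kappa)\quad\text{for all }t.\tag{7}$$
Let $\Psi(t)=\int_{-\infty}^t(S\bar G^2)^{-1}dG$. In our setting, Theorem 1.1 of [13] reads as follows. If
$$\mathbb E\big[\varphi(Z,\tilde T)^2/\bar G(\tilde T)\big]<\infty\quad\text{and}\quad\mathbb E\big[|\varphi(Z,\tilde T)|\Psi(\tilde T)^{1/2}\big]<\infty,$$
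then $\sum_i\tilde w_i\varphi(Z_i,\tilde Y_i)-\mathbb E\varphi(Z,\tilde T)$ is an average of i.i.d. centered square-integrable variables, up to $o_P(n^{-1/2})$.

Let $|\varphi(z,t)|\le c(1+|t|)$. By (7), $\varphi(Z,\tilde T)\bar G(\tilde T)^{-1/2}$ has a finite moment of some order greater than 2. This gives the first condition. Moreover, $\Psi\le1/(S\bar G)$, and $S(\tilde T)^{-1/2}$ has finite moments of all orders less than 2 because $S(\tilde T)$ is uniform. Hölder's inequality gives the second condition. Applying the result to the normal equations yields the asymptotic normality of $\tilde\gamma$.

### A.2. Proof of Lemma 2.1

(i) The choice $s_1=s_3=0$, $s_2^\kappa=1/2$ gives $x^*\ge\theta/2$. The value $1/2$ in (6) would force $s_1=s_3=0$, and then the third entry is at most $\theta/2$. Hence $x^*<1/2$. Similarly, $r(x)=x$ would force $s_1=s_3=0$, $s_2^\kappa\le x$ and $1+x-\theta x\le2x$, which is impossible for $x<1/2$.

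Both entries of (5) are at most $1/2$ if and only if $s_1^\kappa+s_2^\kappa\le1/2$ and the three entries of (6) are at least $x$. Hence $r(x)\le1/2$ if and only if $x\le x^*$. If $x<x^*$, multiplying a maximizer of (6) by a factor slightly less than one makes all these inequalities strict, so that $r(x)<1/2$.

(ii) Let $u$ be the larger entry in (5). By subadditivity, $(s_1+s_2+s_3)^\kappa\le u+s_3^\kappa$. The second entry then gives $2u\ge1+x-\theta u$. Equality is attained at $s_1=s_3=0$, $s_2^\kappa=(1+x)/(2+\theta)$. The value of $x^*$ follows from (i).

(iii) By (6), $x^*$ is the unique solution of
$$x=\max_{0\le s\le\sqrt{1/2-x}}\{\theta(l+s)^2-2s^2\},$$
where $l$ is given by (2) with $\rho=1/2$. Indeed, the right side is continuous and nonincreasing in $x$. Here $l=1$ for $x\le1/4$ and $l=\sqrt x+\sqrt{1/2-x}$ otherwise.

The unconstrained maximum is $\vartheta l^2$, attained at $s=\vartheta l/2$. Solving $x=\vartheta l^2$ gives the first two formulas, which meet at $\vartheta=1/4$. The constraint on $s$ holds at this solution as long as $\vartheta/2\le1-\sqrt\vartheta$, that is, $\theta\le1-1/\sqrt3$. For larger $\theta$ the maximum is at $s=\sqrt{1/2-x}$, which gives the last equation. With $u^2=(1/2-x)/x$, it reads $\theta=(1+2u^2)/(1+2u)^2$. The right side is strictly decreasing on $(0,1)$, so the root is unique. $\square$

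## Appendix B: Some results on the stopped Kaplan–Meier weights

In this appendix the assumptions of Theorem 2.1 hold, and $\pi=n^{-x}$. Almost surely, no censored observation is tied with another observation. Let $R(u)=\#\{i:Y_i\ge u\}$. At horizon $t$, the observations with $Y_i>t$ have the common weight
$$W(t)=\frac1n\prod_{j:\ \delta_j=0,\ Y_j\le t,\ R(Y_j)\ge2}\frac{R(Y_j)}{R(Y_j)-1}.$$
For a bounded function $f$, write $f_i=f(Z_i,\tilde T_i,\alpha_i)$ and $I_t(f)=\sum_iw_i(t)f_i$. Put $J_t(f)=w_j(t)f_j$ if the largest observation $j$ is censored and $Y_j\le t$, and $J_t(f)=0$ otherwise. A tilde marks the same objects for the uncontaminated sample. In particular, $\sum_i\tilde w_if_i=\tilde I_\infty(f)-\tilde J_\infty(f)$.

Fix $c_0>4$. Let $\mathcal E$ be the event that $\max_iY_i>0$ and that $n\bar GW\le c_0$ and $n\bar G\tilde W\le c_0$ on $\mathbb R$. We write $\mathbb E_0[\,\cdot\,]=\mathbb E[\,\cdot\,1_{\mathcal E}]$. Constants may depend on $c_0$.

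**Lemma B.1.** *We have $\mathbb P(\mathcal E)\ge1-4/c_0-o(1)$. For $-\infty\le s\le t\le\infty$, we have $\mathbb EI_t(f)=\mathbb Ef$ and*
$$\mathbb E_0\big(I_t(f)-I_s(f)\big)^2\le\frac{4c_0^2}n\,\mathbb E\frac{f^21_{\{T>s\}}}{\bar G(T\wedge t)},\qquad \mathbb E_0J_t(f)^2\le\frac{c_0^2}n\,\mathbb E\frac{f^2}{\bar G(T\wedge t)}.$$
*The same holds for $\tilde I$ and $\tilde J$, with $\tilde T$ in place of $T$.*

**Proof.** We use the filtration that contains all $(Z_i,\tilde T_i,\alpha_i)$ from the start and reveals the censoring times as they occur. With $\Lambda=-\log\bar G$, the processes $m_j(t)=1_{\{C_j\le t\}}-\Lambda(t\wedge C_j)$ are orthogonal martingales, and $d\langle m_j\rangle(t)=1_{\{C_j\ge t\}}d\Lambda(t)$.

Let $\Gamma(t)$ be the product of $1+1/R(Y_j)$ over the censored observations with $Y_j\le t$. Its compensator has differential $\Gamma(u-)1_{\{R(u)\ge1\}}d\Lambda(u)$. Hence $\bar G\Gamma$ is a nonnegative supermartingale that starts at one. Since $\prod_{j\ge2}j^2/(j^2-1)=2$, we have $nW\le2\Gamma$. The maximal inequality gives $\mathbb P(\sup n\bar GW>c_0)\le2/c_0$, and likewise for $\tilde W$. Finally, $\max_iY_i\to\infty$ in probability, because $\tilde T$ is unbounded above and $\bar G>0$. This proves the first claim.

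Let $\bar f(u)$ be the mean of the $f_i$ over $\{i:Y_i\ge u\}$. When $C_j=u$, the process $I_\cdot(f)$ jumps by
$$\zeta_j(u)=1_{\{Y_j\ge u,\,R(u)\ge2\}}W(u-)\frac{R(u)}{R(u)-1}\big(\bar f(u)-f_j\big).$$
These predictable processes sum to zero. Therefore
$$I_t(f)=\frac1n\sum_if_i+\sum_j\int_{-\infty}^t\zeta_j\,dm_j\tag{8}$$
is a bounded martingale with mean $\mathbb Ef$.

On $\mathcal E$, the integrals in (8) do not change if the integrands are multiplied by the predictable indicator
$$\iota(u)=1\{n\bar G(u)\max(W(u-),\tilde W(u-))\le c_0\}.$$
We have $\sum_j\zeta_j(u)^2\le4W(u-)^2\sum_jf_j^21_{\{Y_j\ge u\}}$, and so
$$\mathbb E\Big[\iota(u)\sum_j\zeta_j(u)^2\Big]\le\frac{4c_0^2}{n\bar G(u)}\mathbb E[f^21_{\{T\ge u\}}].$$
Integrating over $(s,t]$ with $d\Lambda/\bar G=d(1/\bar G)$ gives the bound for $I$.

On $\mathcal E$ we also have $J_t(f)^2\le c_0^2\sum_jf_j^21_{\{C_j\le T_j\wedge t\}}/(n\bar G(C_j))^2$. Taking expectations gives the bound for $J$. $\square$

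Let $\chi_y(t)=1_{\{t>y\}}-1_{\{y<0\}}$, and let $g$ be a function of $z$ with $|g|\le2$. We consider $\varphi(z,t)=g(z)$ with horizon $\tau=L$, and $\varphi(z,t)=g(z)\chi_y(t)$ with horizon $\tau=y\vee L$. Define
$$\tilde D(\varphi)=\sum_i\tilde w_i\varphi(Z_i,\tilde Y_i)-\mathbb E\varphi(Z,\tilde T),$$
$$D(\varphi)=\sum_iw_i(\tau)\varphi(Z_i,Y_i)-\mathbb E\varphi(Z,T)-\tilde D(\varphi),$$
$$\sigma(\varphi)^2=\mathbb E\frac{\varphi(Z,\tilde T)^2}{\bar G(\tilde T)},\qquad e_n(\tau)=\min\Big\{\pi,\sqrt{\frac{\pi}{n\bar G(\tau)}}\Big\}.$$

**Lemma B.2.** *With a constant $c$ that does not depend on $\varphi$,*
$$\mathbb E_0|\tilde D(\varphi)|\le\frac{c\,\sigma(\varphi)}{\sqrt n},\qquad\mathbb E_0|D(\varphi)|\le\frac{\epsilon_n(\varphi)}{\sqrt n}+c\,e_n(\tau),$$
*where $\epsilon_n(\varphi)\le c\,\sigma(\varphi)$, and $\epsilon_n(\varphi)\to0$ for each fixed $\varphi$.*

**Proof.** The first bound follows from Lemma B.1 with $s=-\infty$, since $\tilde I_{-\infty}$ is a sample mean. For the second bound, put
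$$f=\varphi(Z,\tilde T)1_{\{\alpha=0\}},\qquad f'=\varphi(Z,T)1_{\{\alpha\ne0\}},\qquad f''=\varphi(Z,\tilde T)1_{\{\alpha\ne0\}}.$$
We have $\varphi(Z_i,Y_i)=\varphi(Z_i,T_i)$ whenever $\delta_i=1$ or $Y_i>\tau$. The only other observation that can carry weight is the largest one. On $\mathcal E$ it is positive, and hence satisfies $|\varphi(Z_i,Y_i)-\varphi(Z_i,T_i)|\le|\varphi(Z_i,T_i)|$. Thus, on $\mathcal E$,
$$\begin{aligned}|D(\varphi)|\le{}&|I_\tau(f')-\mathbb Ef'|+J_\tau(|f'|)\\&+|\tilde I_\infty(f'')-\mathbb Ef''|+J_\tau(|f|)+\tilde J_\infty(|f+f''|)+|I_\tau(f)-\tilde I_\infty(f)|.\end{aligned}$$
The first line has expectation at most $c\pi$, because $J_\tau(|f'|)\le I_\tau(|f'|)$ and $\mathbb EI_\tau(|f'|)\le2\pi$. By Lemma B.1, its $\mathbb E_0$-expectation is also at most $c\sqrt{\pi/(n\bar G(\tau))}$.

Let $\epsilon_n(\varphi)/\sqrt n$ be the $\mathbb E_0$-expectation of the second line. Lemma B.1 gives $\epsilon_n(\varphi)\le c\sigma(\varphi)$. It remains to show that $\epsilon_n(\varphi)\to0$.

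The first term of the second line contributes $o(1)$ to $\epsilon_n(\varphi)$, since $\mathbb E[(f'')^2/\bar G(\tilde T)]\to0$. Now fix $a\in\mathbb R$ and let $\sigma_a^2=\mathbb E[\varphi(Z,\tilde T)^21_{\{\tilde T>a\}}/\bar G(\tilde T)]$. With probability tending to one, the largest observation of each sample exceeds $a$. On this event the arguments of $J_\tau$ and $\tilde J_\infty$ may be multiplied by $1_{\{\tilde T>a\}}$. By Lemma B.1 and the Cauchy–Schwarz inequality, these two terms contribute at most $c\sigma_a+o(1)$. The increments $I_\tau(f)-I_a(f)$ and $\tilde I_\infty(f)-\tilde I_a(f)$ contribute at most $c\sigma_a$.

Finally, (8) gives
$$n\,\mathbb E_0\big(I_a(f)-\tilde I_a(f)\big)^2\le\int_{-\infty}^a\mathbb E\Big[\frac{\iota(u)}n\sum_j\big(n\zeta_j(u)-n\tilde\zeta_j(u)\big)^2\Big]d\Lambda(u).\tag{9}$$
The variable in brackets is bounded uniformly in $n$ and $u\le a$. We show that it tends to zero in probability for each fixed $u$.

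By Chebyshev's inequality, in both samples $R(u)/n\to S(u)\bar G(u)>0$ and $\bar f(u)\to\mathbb E[\varphi(Z,\tilde T)\mid\tilde T\ge u]$ in probability. If some $Y_i$ exceeds $u$, then
$$I_u(1_{\{T>u\}})=W(u)\,\#\{i:Y_i>u\}.$$
The left side tends to $S(u)$ by Lemma B.1, and $W(u)=W(u-)$ almost surely. Hence $nW(u-)\to1/\bar G(u)$ in probability, and likewise for $\tilde W$. It follows that $n\zeta_j(u)-n\tilde\zeta_j(u)\to0$ in probability, uniformly over the $j$ with $\alpha_j=0$. The other indices form a vanishing proportion.

Since $\Lambda(a)<\infty$, the right side of (9) tends to zero. Thus $\limsup\epsilon_n(\varphi)\le c\sigma_a$, and we let $a\to\infty$. $\square$

We now build a benchmark pair from the uncontaminated sample. Let $p_i=\tilde w_i/\sum_j\tilde w_j$. Let $\tilde Z$ and $\tilde\Omega$ be the mean and the covariance matrix of the $Z_i$ under these weights. Then $\tilde\gamma=\tilde\Omega^{-1}\tilde c$, where $\tilde c=\sum_ip_i(Z_i-\tilde Z)\tilde Y_i$. Round $\tilde Y_i$ toward zero to a multiple $y_i$ of $1/n$, and put
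$$A^o=\sum_ip_i[y_i],\qquad B^o=\sum_ip_i(Z_{ik}-\tilde Z_k)[y_i].$$
Let $Q$ be the law of $\alpha'$. For large $n$, we have $Q(\{0\})\ge1-2\pi$, and so
$$\|\varphi-Q*\varphi\|_1\le4\pi\|\varphi\|_1\quad\text{for every integrable function }\varphi\text{ on }\mathbb R.\tag{10}$$
We also use the seminorm
$$\|\varphi\|_*=\int_{-3M}^{L+M}|\varphi(y)|\psi(y)\,dy,\qquad\psi(y)=\min\big\{1,(\log n)e^{-(y-L)_+^\kappa}\big\}.$$

**Lemma B.3.** *The pair $(A^o,B^o)$ is feasible with probability tending to one, and*
$$\eta_n:=\|\hat H-Q*\bar B^o\|_*+2\|\hat S-Q*\bar A^o\|_*=o_P(n^{-\rho}).$$
*Moreover, $\hat\Omega-\tilde\Omega=o_P(n^{-\rho})$ and $\tilde\Omega\to\operatorname{Var}(Z)$ in probability.*

**Proof.** *Step 1: the noise due to the outliers.* For $y\le L+M$, write $y\vee L=L+sb$ with $0\le s\le2^{1/\kappa}$. By Assumption 2.2, uniformly in $y$,
$$\psi(y)e_n(y\vee L)\le n^{-s^\kappa-\max\{x,(1+x-\theta(l+s)^\kappa)/2\}+o(1)}\le n^{-r(x)+o(1)}.\tag{11}$$
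For the last inequality, take $(s_1,s_2)$ attaining (2) and $s_3=s$ in (5). The first entry is then at most $\rho<r(x)$, so the second entry is at least $r(x)$.

*Step 2: integration over $y$.* By (7), $\sigma(g\chi_y)^2\le c\exp\{-(1-\theta')|y|^\kappa\}$, so $\sigma(g\chi_y)$ is integrable in $y$. We combine Lemma B.2 with (11), dominated convergence and Markov's inequality. Since $c_0$ is arbitrary, we obtain
$$|\tilde D(g)|+\int|\tilde D(g\chi_y)|\,dy=O_P(n^{-1/2}),\qquad|D(g)|+\|D(g\chi_\cdot)\|_*=o_P(n^{-\rho}).$$
In particular, $\sum_i\tilde w_i-1=\tilde D(1)=-D(1)$ satisfies both bounds. We may therefore replace $\tilde w_i$ by $p_i$.

Define $\hat g=\sum_iw_i(L)g(Z_i)$, $\tilde g=\sum_ip_ig(Z_i)$, and
$$\hat u_g(y)=\sum_iw_i(y\vee L)g(Z_i)\chi_y(Y_i),\qquad\tilde u_g(y)=\sum_ip_ig(Z_i)\chi_y(\tilde Y_i),$$
$$u_g(y)=\mathbb E[g(Z)\chi_y(\tilde T)],\qquad u_g^Q(y)=\mathbb E[g(Z)\chi_y(\tilde T+\alpha')].$$
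By Assumption 2.3(ii), replacing $\mathbb E[g(Z)\chi_y(T)]$ by $u_g^Q(y)$ costs $O(n^{-1/2-\eta}b)$ in $\|\cdot\|_*$. Hence
$$\begin{aligned}|\tilde g-\mathbb Eg(Z)|+\|\tilde u_g-u_g\|_1&=O_P(n^{-1/2}),\\ |\hat g-\tilde g|+\|(\hat u_g-u_g^Q)-(\tilde u_g-u_g)\|_*&=o_P(n^{-\rho}).\end{aligned}\tag{12}$$
Taking for $g$ the coordinates of $z$ and their products proves the claims on $\hat\Omega$ and $\tilde\Omega$.

*Step 3: the bound on $\eta_n$.* Let $\tilde S$ and $\tilde H$ be the tail functions of $A^o$ and $B^o$ before rounding. Take $g(z)=z_k-\mathbb EZ_k$. By the independence of $\alpha'$,
$$\hat S-Q*S=\hat u_1-u_1^Q,\qquad\hat H-Q*H=\hat u_g-u_g^Q-\hat g\hat u_1.$$
In the same way,
$$\tilde S-S=\tilde u_1-u_1,\qquad\tilde H-H=\tilde u_g-u_g-\tilde g\tilde u_1.$$
We have $\|\tilde u_1\|_1=O_P(1)$ and $\|\hat u_1-\tilde u_1\|_*\le o_P(1)+c\pi b=o_P(1)$. Since $\tilde g=O_P(n^{-1/2})$, this gives $\|\hat g\hat u_1-\tilde g\tilde u_1\|_*=o_P(n^{-\rho})$. By (12),
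$$\|(\hat H-Q*H)-(\tilde H-H)\|_*=o_P(n^{-\rho}),\qquad\|\tilde H-H\|_1=O_P(n^{-1/2}).$$
Applying (10) to $\tilde H-H$, we get $\|\hat H-Q*\tilde H\|_*=o_P(n^{-\rho})$. The same argument applies to $\hat S$. Rounding changes $\tilde S$ and $\tilde H$ by at most $2/n$ in $\|\cdot\|_1$. Hence $\eta_n=o_P(n^{-\rho})$.

*Step 4: feasibility.* Clearly $B^o(\mathbb R)=0$ and $|B^o|\le2A^o$. Both measures are carried by $\mathcal G$ with probability tending to one, since $\mathbb P(\max_i|\tilde T_i|>M)\le c/n$. By Lemma B.1 and monotone convergence,
$$\mathbb E\sum_i\tilde w_ie^{|\tilde T_i|^\kappa}\le\mathbb Ee^{|\tilde T|^\kappa}.$$
The first integral in (3) is therefore $O_P(1)$. The second is at most $\eta_n+c\pi b=O_P(n^{-x}b)$. $\square$

## Appendix C: Proofs

We first prove the convergence results, using a deterministic bound on what the window misses. We then turn to the lower bound.

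### C.1. The tail of the cross-relation

**Lemma C.1.** *Let $(A,B)$ and $(A',B')$ be feasible, and let $U$ be the tail function of $A*B'-B*A'$. Then $\int_L^\infty|U|$ is bounded by a deterministic sequence that is $o(n^{-\rho})$.*

**Proof.** The function $\Phi=|\bar A-\bar A'|+|\bar B-\bar B'|$ vanishes outside $[-M,M]$. By (3),
$$\int_{-M}^L\Phi\le2n^{-x}b\log n,\qquad\Phi(y)\le6(\log n)e^{-y^\kappa}\quad\text{for }y\ge0.$$
Since $l^\kappa\ge\rho>x$, we have $e^{-L^\kappa}\le n^{-x}$. Hence, for all real $u$,
$$\int_u^\infty\Phi\le c\,b(\log n)\min\{n^{-x},e^{-u_+^\kappa}\}.$$
Now $U=B'*(\bar A-\bar A')-A'*(\bar B-\bar B')$, so that $|U|\le2A'*\Phi$. The moment constraint on $A'$ gives
$$\int_L^\infty|U|\le c\,b(\log n)^2\sup_s\ e^{-|s|^\kappa}\min\{n^{-x},e^{-(L-s)_+^\kappa}\}.$$
The supremum may be restricted to $0\le s\le L$. Let $q=1+(\log n)^{-1/2}$, and write $s=qs_1b$ and $L-s=qs_2b$. Then $s_1+s_2=l$, and the maximality in (2) implies $s_1^\kappa+\max(x,s_2^\kappa)\ge\rho$. Therefore
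$$q^\kappa s_1^\kappa+\max(x,q^\kappa s_2^\kappa)\ge x+q^\kappa\{s_1^\kappa+(s_2^\kappa-x)_+\}\ge\rho+(q^\kappa-1)(\rho-x).$$
The supremum is thus at most $n^{-\rho}e^{-c\sqrt{\log n}}$ for some $c>0$. The last factor absorbs the powers of $\log n$. $\square$

### C.2. Proof of Theorems 2.1 and 2.2

We work on the event that $(A^o,B^o)$ is feasible. For a feasible pair $(A,B)$, the moment constraint gives $A((-\infty,L-y])\le\psi(y)$. By Fubini's theorem,
$$\int_{-2M}^L|A*\varphi|\le\|\varphi\|_*,\qquad\int_{-2M}^L|B*\varphi|\le2\|\varphi\|_*.$$
With $U_{A,B}=A*\bar B^o-B*\bar A^o$, it follows that
$$\int_{-2M}^L\big|A*\hat H-B*\hat S-Q*U_{A,B}\big|\le\eta_n.\tag{13}$$
Since $U_{A^o,B^o}=0$, the minimum in (4) is at most $\eta_n$. A second use of (13) shows that $U=U_{\hat A,\hat B}$ satisfies $\int_{-2M}^L|Q*U|\le2\eta_n$.

The function $U$ is the tail function of $\hat A*B^o-\hat B*A^o$, a measure of total mass zero on $[-2M,2M]$. It therefore vanishes outside this interval. By (10) and Lemma C.1,
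$$\|U\|_1\le2\eta_n+4\pi\|U\|_1+o(n^{-\rho}).$$
Lemma B.3 now gives $\|U\|_1=o_P(n^{-\rho})$.

The integral of $U$ is the first moment of that measure. Since $\hat A$ and $A^o$ have mass one, while $\hat B$ and $B^o$ have mass zero,
$$\int U=\int s\,B^o(ds)-\int s\,\hat B(ds)=\tilde c_k-\hat c_k+O(1/n).$$
Thus $\hat c_k-\tilde c_k=o_P(n^{-\rho})$ for each $k$. Together with the last statement of Lemma B.3 and $\tilde\gamma-\gamma=O_P(n^{-1/2})$, this proves Theorem 2.1. Theorem 2.2 follows by Lemma 2.1(i) and Appendix A.1. $\square$

### C.3. A pair of hypotheses

Let $\rho>r(x)$. By continuity, there are $s_1,s_2,s_3>0$ for which both entries of (5) are less than some $\rho'<\rho$. Put $s=s_1+s_2+s_3$. We can then choose $q_1>s_1^\kappa$, $q_2>\max(x,s_2^\kappa)$ and $q_3>s_3^\kappa$ such that
$$q_1+q_2=\rho',\qquad\rho'-q_3>\max\{x,(1+x-\theta s^\kappa)/2\}.$$
With $b=(\log n)^{1/\kappa}$, define
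$$\pi=n^{-x},\quad a_i=n^{-q_i},\quad a=a_1a_2=n^{-\rho'},\quad h=a/a_3,\quad t_i=s_ib,\quad t=sb.$$
By Assumption 2.2, for every fixed $m$,
$$a\le h=o(\pi),\qquad a_2=o(\pi),\qquad n\bar G(t-m)h^2/\pi\to0.\tag{14}$$

Let $\lambda(z)=v^\top\operatorname{Var}(Z)^{-1}(z-\mathbb EZ)$, computed under $P^0$. Then $v^\top\gamma=\mathbb E[\lambda(Z)\tilde T]$. We split the observations into two groups by the label $e(Z)=1_{\{\lambda(Z)>0\}}$. For $e\in\{0,1\}$ and large $n$, define the probability measures
$$F_e^0=(1-a_1-a_3)[0]+a_1[t_1+e]+a_3[-t_3+e],\qquad K=(1-a_2)[0]+a_2[t_2],$$
$$F_e^1=\frac{F_e^0*K-a[t_1+t_2+e]}{1-a}.$$
Let $T^0$ be a variable, possibly dependent on $Z$, with $|T^0|\le m$. Under hypothesis $i\in\{0,1\}$, we set $\tilde T=T^0+V$, where $V$ has law $F^i_{e(Z)}$ given $(Z,T^0)$.

**Lemma C.2.** *For large $n$, there are probability measures $Q^0$ and $Q^1$, not depending on $T^0$, with $Q^i(\{0\})\ge1-\pi$ and the following properties. Let the shifts be independent of $(Z,T^0,V,C)$, with law $Q^i$ under hypothesis $i$.*

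*(i) The values of $v^\top\gamma$ under the two hypotheses differ by at least $2n^{-\rho}$.*

*(ii) For fixed $m$, the total variation distance between the two laws of the observed sample tends to zero, uniformly in the choice of $T^0$.*

**Proof.** (i) The mean of $F_1^i$ exceeds that of $F_0^i$ by $a_1+a_3$ if $i=0$, and by $(a_1+a_3-a)/(1-a)$ if $i=1$. Since $\mathbb E\lambda(Z)=0$, the two values of $v^\top\gamma$ differ by
$$\mathbb E[\lambda(Z)_+]\,\frac{a(1-a_1-a_3)}{1-a}.$$
This exceeds $2n^{-\rho}$ for large $n$, because $\mathbb E[\lambda(Z)_+]>0$ and $\rho'<\rho$.

(ii) *Step 1: cancellation below $t$.* Consider the signed measures of total mass one
$$\Theta^0=K-h[t]+h[t+t_3],\qquad\Theta^1=(1-a)[0]+a[t+t_3].$$
Let $\Delta_e=F_e^0*\Theta^0-F_e^1*\Theta^1$. By the definition of $F_e^1$,
$$\Delta_e=a[t_1+t_2+e]-hF_e^0*[t]+(hF_e^0-aF_e^1)*[t+t_3].$$
Since $ha_3=a$ and $t-t_3=t_1+t_2$, the first term cancels the leftmost atom of the second. Both $F_e^0$ and $F_e^1$ are carried by $[-t_3,\infty)$. Hence $\Delta_e$ is carried by $[t,\infty)$, and $|\Delta_e|(\mathbb R)\le3h$.

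*Step 2: masking.* Let $\mu$ be the probability measure proportional to $h[t]+|\Delta_0|+|\Delta_1|$. Each of these three terms is at most $7h\mu$. Put
$$\nu=\sum_{j\ge1}2^{-j}\mu^{*j},\qquad Q_*=(1-\pi/2)[0]+(\pi/2)\nu,\qquad Q^i=\Theta^i*Q_*.$$
Since $\mu*Q_*\le\mu+\mu*\nu=2\nu$, we have
$$h[t]*Q_*\le14h\nu,\qquad|\Delta_e|*Q_*\le14h\nu.\tag{15}$$
Moreover, $K*Q_*\ge(1-a_2)(\pi/2)\nu$. By (14) and (15), $Q^0$ is therefore nonnegative for large $n$. So $Q^0$ and $Q^1$ are probability measures, and
$$Q^i(\{0\})\ge(1-a_2)(1-\pi/2)\ge1-\pi.$$

*Step 3: the distance between the hypotheses.* Given $(Z,T^0)$, the variable $V+\alpha$ has the discrete law $F_e^i*Q^i$ with $e=e(Z)$. The two laws differ by $\Delta_e*Q_*$, so they agree on $(-\infty,t)$. For large $n$, we also have $F_e^1*Q^1\ge(\pi/4)\nu$. By (15), their chi-square divergence is at most $(14h)^2/(\pi/4)=784h^2/\pi$. The same bound then holds for their squared Hellinger distance.

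Now reveal $(Z,T^0,C)$ to the statistician. Its law is the same under both hypotheses. If $C<t-m$, every value $V+\alpha\ge t$ produces the same censored observation, so the two conditional laws of $(Y,\delta)$ coincide. The squared Hellinger distance for one observation is thus at most $784\,\bar G(t-m)h^2/\pi$. This is $o(1/n)$ by (14), which proves (ii). $\square$

### C.4. Proof of Theorem 2.3

Start from $P^0$, and replace $\tilde T$ by an independent uniform variable on $[0,1]$ when $|\tilde T|>m_1$. For a large $m_1\ge1$, this changes the law by at most $\varepsilon/2$ in total variation. The resulting variable $T^0$ is continuous and satisfies $|T^0|\le m_1$.

We choose sample sizes $1=n_0<n_1<n_2<\cdots$ below. For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega$ be the law of $(Z,\tilde T)$ with
$$\tilde T=T^0+\sum_{j\ge1}V_j .$$
Given $(Z,T^0)$, the $V_j$ are independent, and $V_j$ has the law $F_{e(Z)}^{\omega_j}$ built for $n=n_j$.

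Suppose that $n_1,\dots,n_{j-1}$ have been chosen. Let $m_j$ be a bound on $|T^0|+\sum_{i<j}|V_i|$ that is valid for all $\omega$. We take $n_j$ so large that, for both values of $\omega_j$:

(a) $\mathbb P(V_j\ne0)\le2^{-j}\min(\varepsilon/2,1/n_{j-1})$;

(b) $\mathbb E\big[\exp\{(m_j+|V_j|)^\kappa\}1_{\{V_j\ne0\}}\big]\le2^{-j}$;

(c) Lemma C.2 applies with $m=m_j$, and the distance in its part (ii) is at most $2^{-j}$.

To see that (b) can be achieved, note that each of the nonzero atoms of $F_e^0$ and $F_e^1$ has, for some $i\in\{1,2,3\}$, mass at most $2a_i$ and absolute position at most $t_i+1$. Its contribution is at most $n^{-q_i+s_i^\kappa+o(1)}$, which tends to zero.

We check that $P_\omega\in\mathcal P_\kappa$. By (a), only finitely many $V_j$ are nonzero, almost surely. Splitting according to the last nonzero one and using (b), we get $\mathbb E\exp(|\tilde T|^\kappa)\le e^{m_1^\kappa}+1$. The variable $\tilde T$ is continuous, because $T^0$ is continuous and $\sum_jV_j$ takes countably many values. It is unbounded above, because for each $j$ there is a positive probability that $V_j\ge s_1(\log n_j)^{1/\kappa}$ while all other $V_i$ vanish. Finally, (a) shows that $P_\omega$ is within $\varepsilon$ of $P^0$.

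At sample size $n_j$, we use independent shifts with the law $Q^{\omega_j}$ of Lemma C.2. At other sample sizes, we use no shifts. Let $\mathcal R_j(\omega)$ be the probability that $|\hat\phi_{n_j}-v^\top\gamma(P_\omega)|\ge n_j^{-\rho}$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. By (a), dropping $\sum_{i>j}V_i$ changes the law of a sample of size $n_j$ by at most $2^{-j}$ in total variation. We then apply (c), with $T^0+\sum_{i<j}V_i$ in the role of $T^0$. It shows that the sample laws under $\omega$ and $\omega'$ are within $3\cdot2^{-j}$ of each other. By linearity and Lemma C.2(i), the two values of $v^\top\gamma$ are at least $2n_j^{-\rho}$ apart. Hence
$$\mathcal R_j(\omega)+\mathcal R_j(\omega')\ge1-3\cdot2^{-j}.$$

Let the coordinates of $\omega$ be independent fair coin flips. Then $\mathbb E\mathcal R_j(\omega)\ge(1-3\cdot2^{-j})/2$. Since $0\le\mathcal R_j\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_j\mathcal R_j(\omega)\ge1/2$. There is therefore an $\omega$ with $\limsup_j\mathcal R_j(\omega)\ge1/2$, and we take $P=P_\omega$.

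If $x<x^*$, Lemma 2.1(i) allows us to choose $\rho<1/2$. This proves the last statement. $\square$
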